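# Evaluating Merge Distance with a Single Potential

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized merge distance (GMD) of Menestrina, Whang, and Garcia-Molina is the cost of the cheapest legal sequence of cluster splits and merges that turns an entity resolution result into a gold standard. Their main theorem says that, for nonnegative, symmetric, monotone, and operation order independent costs, it is optimal to split down to the common refinement and then merge. We give a short proof of this theorem. A single identity for a potential function gives the exact cost of every legal path, so no path has to be rearranged and monotonicity is not needed. We also give a new, independent proof of their companion theorem: for nonnegative, symmetric, and monotone costs, some optimal legal path performs all of its splits first.

## 1. INTRODUCTION

An entity resolution (ER) algorithm partitions a set of records, aiming for one cluster per real-world entity. Menestrina, Whang, and Garcia-Molina [1] score such a partition $R$ by the work needed to repair it. A repair is a sequence of splits and merges that ends at the correct partition $S$. Each operation is priced by the sizes of its two parts, and a merge is allowed only if its output lies inside a cluster of $S$.

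The obvious repair cuts each cluster of $R$ along the boundaries of $S$ and then assembles the pieces. The main theorem of [1], Theorem 4.2 there, states that this "bare necessities" repair is optimal when the costs are nonnegative, symmetric, monotone, and operation order independent. The correctness of the linear-time Slice algorithm rests on it.

An example shows the idea of our proof. Let $R=\{\langle1,2,3\rangle,\langle4,5\rangle\}$ and $S=\{\langle1,2\rangle,\langle3,4,5\rangle\}$. Suppose that a split costs 1 and that merging clusters of sizes $x$ and $y$ costs $xy$. Write $D(P)$ for the cost of the obvious repair starting from $P$, so that $D(R)=3$. Table 1 follows a worse repair, of cost 5.

| Operation | Cost | Resulting partition | $D$ |
|---|---|---|---|
| (start) | | $\{123,\ 45\}$ | 3 |
| split $123\to1,\ 23$ | 1 | $\{1,\ 23,\ 45\}$ | 4 |
| split $23\to2,\ 3$ | 1 | $\{1,\ 2,\ 3,\ 45\}$ | 3 |
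| merge $1,\ 2\to12$ | 1 | $\{12,\ 3,\ 45\}$ | 2 |
| merge $3,\ 45\to345$ | 2 | $\{12,\ 345\}$ | 0 |

*Table 1: The potential along a wasteful repair*

Every operation but the first lowers $D$ by exactly its cost. The first separates records 1 and 2, which belong together, and so does worse. We will show that no legal operation lowers $D$ by more than its cost, and the theorem follows.

The paper makes the following contributions. Costs are nonnegative and symmetric throughout.

- For order independent costs, monotone or not, we prove the main theorem and find the exact excess cost of every legal path. The entire proof is in Section 4.1.
- For monotone costs, order independent or not, we prove the splits-first theorem [1, Theorem 4.1] without exchanging operations (Section 4.2). Our proof of the main theorem does not use this result.
- From the formula for order independent costs, we recover the links in [1] to Variation of Information and to pairwise precision and recall, as well as linear-time computation (Sections 4.3 and 5).

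## 2. FRAMEWORK

All partitions are of a fixed set $I$ of $N\ge1$ records, and their blocks are called *clusters*. The *common refinement* of $P$ and $S$ is
$$P\wedge S=\{c\cap s : c\in P,\ s\in S,\ c\cap s\neq\varnothing\}.$$
We call its clusters *fragments*. For a function $F$ on the nonnegative integers, we write
$$F[P]=\sum_{c\in P}F(|c|).$$

## 3. EXISTING APPROACHES

Three lines of work are closest to ours. We describe what we take from each, although our proofs assume none of their results.

- **Rearranging paths [1].** The original treatment first restricts attention to paths whose splits come first. It represents a path by a precedence graph, repeatedly exchanges a merge with a split, and adjusts the later operations after each exchange. Full proofs are deferred to a technical report [2]. That report was not available to us, so our comparison is with the published outline. In Section 4.2 we borrow from [1] the observation that records within one cluster of $S$ are interchangeable.

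- **Valuations on lattices [3, 4, 5].** If $v$ is strictly increasing and supermodular on a finite lattice, then $v(P)+v(Q)-2v(P\wedge Q)$ is a metric; see Monjardet [3] and Orum and Joslyn [4]. Rossi [5] studies such metrics on partitions as lightest paths through $P\wedge Q$. The shape of our formula and the idea of telescoping come from this tradition. Those results price splits and merges alike and allow every merge, and they do not give the main theorem even for unit costs. From $\{13,24\}$ to $\{12,34\}$, an unrestricted path needs two operations, whereas a legal path needs four. Our argument uses legality in place of supermodularity.

- **The cocycle equation [6].** For symmetric functions, order independence is the functional equation studied by Hosszú [6], as noted in [1]. Writing its symmetric solutions as $F(x+y)-F(x)-F(y)$ is classical. Lemma 4.1 is the elementary case of positive integer arguments.

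## 4. GENERALIZED MERGE DISTANCE

We begin with the notions of [1].

**Definition 4.1.** A *split* replaces a cluster $a\cup b$ by two disjoint nonempty clusters $a$ and $b$, at cost $f_s(|a|,|b|)$. A *merge* does the reverse, at cost $f_m(|a|,|b|)$. The functions $f_s$ and $f_m$ take pairs of positive integers, and are nonnegative and symmetric.

**Definition 4.2.** A *path* from $R$ to $S$ is a sequence of splits and merges that turns $R$ into $S$. Its cost is the sum of their costs. It is *legal* if the output of each merge is contained in a cluster of $S$. The least cost of a legal path is $GMD(R,S)$.

**Definition 4.3.** A path is *splits-first* if no split comes after a merge. A *bare necessities path* goes from $R$ to $R\wedge S$ by splits and then to $S$ by merges.

Bare necessities paths exist because $R\wedge S$ refines both $R$ and $S$. Every splits-first path to $S$ is legal, because the output of a merge is never divided afterwards.

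### 4.1 Operation Order Independence

**Definition 4.4.** A function $f$ is *operation order independent* if, for all $x,y,z\ge1$,
$$f(x,y)+f(x+y,z)=f(x,z)+f(x+z,y).$$

**Lemma 4.1.** *A symmetric, operation order independent function $f$ has a primitive, that is, a function $F$ with $F(0)=0$ and*
$$f(x,y)=F(x+y)-F(x)-F(y)\qquad(x,y\ge1).\tag{1}$$

**Proof.** Put $F(n)=\sum_{1\le i<n}f(i,1)$. For $x=1$, equation (1) says $f(1,y)=f(y,1)$. Taking $z=1$ in Definition 4.4 gives
$$f(x+1,y)-f(x,y)=f(x+y,1)-f(x,1).$$
The right side of (1) changes by the same amount when $x$ becomes $x+1$, so (1) follows by induction on $x$. □

**Theorem 4.2 (main theorem).** *Let $f_s$ and $f_m$ be nonnegative, symmetric, and operation order independent. For any partitions $R$ and $S$, every bare necessities path from $R$ to $S$ is a legal path of minimum cost. If $F_s$ and $F_m$ are primitives of $f_s$ and $f_m$, then*
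$$GMD(R,S)=F_s[R]+F_m[S]-(F_s+F_m)[R\wedge S].\tag{2}$$

**Proof.** Define
$$D(P)=F_s[P]+F_m[S]-(F_s+F_m)[P\wedge S],$$
so that $D(S)=0$. Suppose that $P'$ is obtained from $P$ by splitting $a\cup b$ into $a$ and $b$. Then $P'\wedge S$ is obtained from $P\wedge S$ by splitting $(a\cup b)\cap s$ into $a\cap s$ and $b\cap s$, for each $s\in S$ that meets both $a$ and $b$. By (1),
$$D(P)-D(P')=f_s(|a|,|b|)-w(a,b),\tag{3}$$
where
$$w(a,b)=\sum_{\substack{s\in S\\ s\text{ meets both }a\text{ and }b}}(f_s+f_m)\big(|a\cap s|,\,|b\cap s|\big)\ \ge\ 0.$$
We read (3) in both directions.

- The split from $P$ to $P'$ costs the drop in $D$ plus $w(a,b)$.
- If the merge from $P'$ to $P$ is legal, then $a\cup b$ lies in one cluster of $S$, so $w(a,b)=(f_s+f_m)(|a|,|b|)$. Now (3) says $D(P')-D(P)=f_m(|a|,|b|)$, and the merge costs exactly the drop in $D$.

Summing along any legal path from $R$ to $S$, we get
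$$\text{cost of the path}=D(R)+\sum_{\text{splits }a\cup b\,\to\,a,\,b}w(a,b)\ \ge\ D(R).\tag{4}$$

On a bare necessities path, each cluster $a\cup b$ that is split lies inside some $r\in R$. No $s\in S$ meets both $a$ and $b$, since otherwise the fragment $r\cap s$ would be divided and further splits could not reach $R\wedge S$. Hence $w(a,b)=0$ for every split, and equality holds in (4). □

Equation (4) also identifies all optimal paths. If $f_s+f_m$ is everywhere positive, a legal path is optimal exactly when none of its splits separates two records of the same cluster of $S$. In Table 1, the first split has $w=f_s(1,1)+f_m(1,1)=2$, which accounts for the gap between 5 and 3.

Dropping monotonicity admits new cost functions. One example is the function that equals 1 when $x$ and $y$ are both odd and 0 otherwise. It has the primitive $F(n)=\lfloor n/2\rfloor$. Any function with a primitive is order independent, since both sides in Definition 4.4 equal $F(x+y+z)-F(x)-F(y)-F(z)$.

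### 4.2 Monotone Costs

A cost function is *monotone* if it is nondecreasing in each argument. Monotonicity alone does not make bare necessities paths optimal. With $f_s=0$ and $f_m(x,y)=\min(x,y)-1$, merging $\langle1,2\rangle$ with $\langle3,4\rangle$ costs 1, while splitting $\langle3,4\rangle$ and attaching its records one at a time is free. The following weaker conclusion still holds.

**Theorem 4.3.** *Let $f_s$ and $f_m$ be nonnegative, symmetric, and monotone. For any partitions $R$ and $S$, some legal path of minimum cost from $R$ to $S$ is splits-first.*

The idea is to string each cluster into a chain, so that a split cuts one link and a merge adds one. We then cut only links that were present at the start, and add only links that remain to the end.

A *chain graph* is a graph on $I$ whose components are simple paths, which we call chains. Single vertices are allowed, and we identify a graph with its edge set. A *chain sequence* is a sequence $G_0,\dots,G_n$ of chain graphs in which each step adds or deletes one edge. Taking components as clusters turns a chain sequence into a path of merges and splits, and we give it the cost of that path.

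**Proof.** *Step 1: for every legal path from a partition $P$ to $S$, there is a chain sequence from $P$ to $S$ of the same cost.* We use induction on the length $n$ of the path. For $n=0$, arrange each cluster of $S$ in a chain. Otherwise, let the first operation lead to $P'$, and take a chain sequence $G_1,\dots,G_n$ for the rest of the path.

- If the operation splits $a\cup b$ into $a$ and $b$, form $G_0$ from $G_1$ by joining an end of the chain on $a$ to an end of the chain on $b$.
- If it merges $a$ and $b$, permute the records of $a\cup b$, in all of $G_1,\dots,G_n$ at once, so that $a$ is an initial segment of the chain on $a\cup b$ in $G_1$. This preserves all costs and the partition $P'$. It also preserves $S$, because the merge is legal. Form $G_0$ from $G_1$ by deleting the edge between $a$ and $b$.

*Step 2: every chain sequence $G_0,\dots,G_n$ from $R$ to $S$ gives a splits-first path of no greater cost.* Put
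$$H_t=G_0\cap\dots\cap G_t,\qquad K_t=G_t\cap\dots\cap G_n.$$
Then
$$G_0=H_0\supseteq\dots\supseteq H_n=K_0\subseteq\dots\subseteq K_n=G_n.\tag{5}$$

- If step $t$ deletes an edge $e$, then $K_{t-1}=K_t$ and $H_t=H_{t-1}\setminus\{e\}$. So step $t$ contributes at most one split to (5). Its parts are the components of the two ends of $e$ in $H_t$. Since $H_t\subseteq G_t$, they lie inside the respective parts of the original split.
- If step $t$ adds an edge $e$, then $H_t=H_{t-1}$ and $K_{t-1}=K_t\setminus\{e\}$. So step $t$ contributes at most one merge to (5). Since $K_{t-1}\subseteq G_{t-1}$, its parts lie inside the respective parts of the original merge.

With repetitions removed, (5) is therefore a splits-first path from $R$ to $S$. By monotonicity and nonnegativity, it costs no more than the chain sequence.

There are only finitely many splits-first paths, as each has at most $N-1$ splits and $N-1$ merges. By Steps 1 and 2, the cheapest of them is a legal path of minimum cost. □

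### 4.3 Relationship to Other Measures

Theorems 4.3 and 4.4 of [1] follow by substitution in (2).

Let $h(x)=\frac xN\log\frac xN$, with $h(0)=0$. The entropy of $P$ is $H(P)=-h[P]$. The mutual information of $R$ and $S$ is $H(R)+H(S)-H(R\wedge S)$, so Meilă's Variation of Information [7] is
$$VI(R,S)=2H(R\wedge S)-H(R)-H(S).$$

**Corollary 4.4.** *If $f_s(x,y)=f_m(x,y)=h(x+y)-h(x)-h(y)$, then $GMD(R,S)=VI(R,S)$.*

**Proof.** The cost equals $\frac xN\log\frac{x+y}x+\frac yN\log\frac{x+y}y$, which is nonnegative and symmetric, and it has the primitive $h$. Apply (2). □

Next, let $p(x)=\binom x2$, so that $p[P]$ counts the pairs of records that share a cluster of $P$. Pairwise precision is $p[R\wedge S]/p[R]$, and pairwise recall is $p[R\wedge S]/p[S]$. Let $\bot$ be the partition into singletons.

**Corollary 4.5.** *If $f_s(x,y)=xy$, $f_m=0$, and $R\ne\bot$, then pairwise precision equals $1-GMD(R,S)/GMD(R,\bot)$. If $f_m(x,y)=xy$, $f_s=0$, and $S\ne\bot$, then pairwise recall equals $1-GMD(R,S)/GMD(\bot,S)$.*

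**Proof.** The function $xy$ has the primitive $p$. In the first case, (2) gives $GMD(R,S)=p[R]-p[R\wedge S]$ and $GMD(R,\bot)=p[R]$. In the second, it gives $GMD(R,S)=p[S]-p[R\wedge S]$ and $GMD(\bot,S)=p[S]$. □

## 5. COMPUTING THE DISTANCE

The Slice algorithm of [1] adds up the costs along one bare necessities path, so it is correct under the hypotheses of Theorem 4.2. Under the same hypotheses, we can also evaluate (2) without constructing a path:

1. Tabulate $F_s$ and $F_m$ on $0,\dots,N$ using the running sums of Lemma 4.1.
2. Label each record with the indices of its clusters in $R$ and $S$, and radix sort the labels. The runs of equal labels are the fragments.
3. Add the table entries for the cluster and fragment sizes as in (2).

This takes $O(N)$ time if arithmetic operations and evaluations of the cost functions take constant time.

## 6. CONCLUSION

For nonnegative, symmetric, order independent costs, the optimality of bare necessities paths comes down to identity (3). Read forwards, it shows that a split pays at least the drop in potential. Read backwards, it shows that a legal merge pays exactly that drop. Neither monotonicity nor the splits-first theorem is involved. The splits-first theorem is a separate fact about monotone costs, and it follows from representing clusters as chains and taking running intersections.
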